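# Balanced alignments: sharp limits for one-sided mean kernels that are positive definite in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sided mean kernel of Chrysanthos et al. is the geometric mean of the one-sided alignment scores of two time series. We ask how close to the best score any mean can come if it is positive definite for the Gaussian base kernel in every dimension. We bound all such means by a linear program over *balanced* alignments, and construct one that attains the bound up to a factor depending only on the lengths. When $l$ equidistant symbols are stretched to length $m$, the worst-case fraction of the match that these means recognize has supremum exactly $\frac1l+\frac{(l-1)(l+2)}{2lm}$. For $m=2l$ this exceeds $1/4$, against order $1/l$ for the one-sided mean kernel, but a constant fraction requires a very narrow bandwidth. When the stretch is a single pause, a new linear-time kernel is exactly optimal at every bandwidth.

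## 1 Introduction

Kernel methods for time series need a similarity that is positive definite (abbreviated p.d.) and that tolerates changes of speed. Let $\mathcal X$ be a space with a base kernel $k$, and let $\mathcal X^*=\bigcup_{l\ge1}\mathcal X^l$. Throughout, $x\in\mathcal X^l$ and $y\in\mathcal X^m$ with $l\le m$, and we write $r=m-l$ and $[n]=\{1,\dots,n\}$.

A *dilatation* is a nondecreasing surjection $\epsilon:[m]\to[l]$. It stretches $x$ into $\epsilon x=(x_{\epsilon(1)},\dots,x_{\epsilon(m)})$, and its matrix is $A^\epsilon_{ij}=\frac1m\mathbf 1[\epsilon(j)=i]$. For $k\ge0$, the *score* of a nonnegative $l\times m$ matrix $A$ is
$$k^A(x,y)=\prod_{i,j}k(x_i,y_j)^{A_{ij}},\qquad 0^0=1 .$$

Dynamic time warping [1] keeps the best alignment and does not give a p.d. kernel. Summing over alignments restores this property under conditions on $k$ [2, 3]. For the global alignment kernel the condition is that $k/(1+k)$ be p.d., and Tanaka recently showed that it is also necessary, as reported in [4]. Chrysanthos et al. [5, 6] instead use $k^*=k^U$, where $U$ is the average of the $\binom{m-1}{l-1}$ matrices $A^\epsilon$. They prove that $k^*$ is p.d. when $k$ is infinitely divisible. On equal lengths it is the *product kernel* $\prod_ik(x_i,y_i)^{1/l}$. A related average of alignment costs appears in [7].

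These works study particular formulas. To our knowledge, none determines what can be achieved by all means of the scores, including those whose weights depend on the data. We address that question here.

## 2 The limits of one-sided means

### 2.1 Practical case: a pause, with the Gaussian kernel

Let $k(u,v)=e^{-\|u-v\|^2}$ on $\mathbb R^d$. The *pause* $\pi_p$ is the dilatation that inserts $r$ extra copies of $x_p$. Averaging over the $l$ pauses only gives the matrix
$$P_{ij}=\frac{(l-i)\mathbf 1[j=i]+(i-1)\mathbf 1[j=i+r]+\mathbf 1[i\le j\le i+r]}{lm}.\tag{1}$$
We call $k^P$ the *pause kernel*. Writing $q(x)=\frac1l\sum_i\|x_i\|^2$, we have
$$-\log k^P(x,y)=q(x)+q(y)-\frac2{lm}\sum_i\Big\langle x_i,\ (l-i)y_i+(i-1)y_{i+r}+\sum_{j=i}^{i+r}y_j\Big\rangle .$$
Prefix sums evaluate this in $O(md)$ operations. We shall see that $k^P$ is p.d., and that it leaves enough room to incorporate any other balanced choice of weights.

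### 2.2 Abstract case: arbitrary means

**Definition 1.** A *one-sided mean* over $k$ is a symmetric function $K$ on $\mathcal X^*\times\mathcal X^*$ such that, for all $x,y$,
$$\min_\epsilon k^{A^\epsilon}(x,y)\le K(x,y)\le\max_\epsilon k^{A^\epsilon}(x,y).$$

No regularity is assumed. Every one-sided mean reduces to the product kernel on equal lengths.

**Definition 2.** A convex combination of the matrices $A^\epsilon$ is *balanced* if its rows sum to $1/l$ and its columns to $1/m$. These matrices form a polytope $\mathcal B_{l,m}$, which contains $U$ and $P$. We set
$$\kappa^-(x,y)=\min_{W\in\mathcal B_{l,m}}k^W(x,y),\qquad \kappa^+(x,y)=\max_{W\in\mathcal B_{l,m}}k^W(x,y).$$

All kernels are real-valued. A kernel is *infinitely divisible* if it is the $n$-th power of a p.d. kernel for every $n$. Equivalently, it is nonnegative and all its roots $k^{1/n}$ are p.d.

The *Gaussian case* means that $k(u,v)=e^{-\|u-v\|^2}$ on $E=\bigcup_d\mathbb R^d$, the space of finitely supported real sequences. A formula in the values of $k$ that is p.d. for every infinitely divisible base kernel, as in [5], is in particular p.d. in this case.

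**Theorem 1.**

1. *In the Gaussian case, every p.d. one-sided mean satisfies $\kappa^-\le K\le\kappa^+$.*
2. *Let $k$ be infinitely divisible, on any space. Then $k^P$ is a p.d. one-sided mean. More generally, choose any nonempty finite set $\mathcal W_{l,m}\subset\mathcal B_{l,m}$ for each $l<m$, and let $\eta_m=1/(8m^4)$. Then*
$$K=(1-\eta_m)\,k^P+\frac{\eta_m}{|\mathcal W_{l,m}|}\sum_{W\in\mathcal W_{l,m}}k^W,\tag{2}$$
*completed by the product kernel on equal lengths, is a p.d. one-sided mean on all of $\mathcal X^*$.*
3. *For such $k$, some p.d. one-sided mean reaches at least $\eta_m\kappa^+$ at any one prescribed pair. A single one satisfies $K\ge\eta_m\kappa^+/v_{l,m}$ at all pairs, where $v_{l,m}$ is the number of vertices of $\mathcal B_{l,m}$.*

The theorem and its proof are unchanged if, for $l<m$, the set $\{A^\epsilon\}$ in Definitions 1 and 2 is enlarged to any finite set of nonnegative matrices whose entries sum to 1. It thus also covers all length-normalized warping paths, provided the product kernel is kept on equal lengths.

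To measure tolerance to warping, call $x\in E^l$ a *$\lambda$-word* if its elements are pairwise orthogonal with squared norm $\lambda/2>0$. They act as $l$ distinct symbols with mutual similarity $e^{-\lambda}$, so a large $\lambda$ means a narrow bandwidth.

**Definition 3.** The *recognition rate* of $K$ at $(x,\epsilon)$ is $1+\frac1\lambda\log K(x,\epsilon x)$, or $-\infty$ if $K(x,\epsilon x)\le0$. Its infimum over all $\lambda$-words and dilatations is $\rho_K(l,m,\lambda)$.

The best alignment has rate 1. A kernel that treats $\epsilon x$ as a string of unrelated symbols has rate 0.

**Theorem 2.** *Consider the Gaussian case with $2\le l<m$, and let*
$$\rho^*=\frac1l+\frac{(l-1)(l+2)}{2lm}.$$

1. *Every p.d. one-sided mean has $\rho_K\le\rho^*$. One of them has, for all $l,m,\lambda$,*
$$\rho_K\ge\rho^*-\frac1\lambda\log\Big(8m^4\binom{m-1}{l-1}\Big).$$
2. *At every $\lambda$-word and every pause $\pi_p$, the largest rate of a p.d. one-sided mean is $\rho^*+\frac{(p-1)(l-p)}{lm}$, and $k^P$ attains it.*
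3. *Every infinitely divisible one-sided mean has $\rho_K\le\frac2l+\frac1{r+1}$, whereas $\rho_{k^*}\ge\max\big(\frac1l,\frac1{r+1}\big)$. Thus $k^*$ is optimal in that class within a factor 3.*
4. *Every p.d. kernel on $E^*$ that reduces to the product kernel on equal lengths, whether a mean or not, has*
$$\rho_K(l,2l,\lambda)\le2l^{-1/4}+2(\lambda/l)^{1/3}.$$

## 3 Demonstration of the main theorems

### 3.1 Principle

For the upper bound, we add noise of chosen size to each element, in fresh orthogonal directions. The product kernel dictates the average effect of this noise on $K$, while its effect on a score depends on how often each element is used. The noise sizes then act as Lagrange multipliers for the balance constraints. For the construction, we write $k^P$ through an explicit feature map and show that different lengths are linearly independent in a quantitative sense.

Several tools are classical. Averaging over orthogonal directions is familiar from Schoenberg-type theorems in infinite dimension [8], and the multipliers are analogues of Kantorovich potentials. The covariance in Equation 4 is that of the Brownian sheet. The process in Lemma 2 resembles the simultaneous eating algorithm of [9]. We use freely that sums, products and pointwise limits of p.d. kernels are p.d. [8].

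### 3.2 Formal properties of balanced alignments

For a dilatation let $B_I=\#\{j:\epsilon(j)\le I\}$, so that $I\le B_I\le I+r$. If $W=\mathbb E A^\epsilon$ is balanced, then
$$\mathbb E B_I=I+\frac{rI}l,\qquad \widehat W_{IJ}:=\sum_{i\le I,\,j\le J}W_{ij}=\frac1m\,\mathbb E\min(B_I,J).\tag{3}$$
For a uniformly random pause, $B_I=I+r$ with probability $I/l$, and $B_I=I$ otherwise. Checking the cases $J\le I$, $I\le J\le I+r$ and $J\ge I+r$ gives
$$\widehat P_{IJ}-\frac{IJ}{lm}=\frac{\min(I,J)\,\min(l-I,m-J)}{lm}.\tag{4}$$

Define the *overlap* $o(W,\epsilon)=\sum_jW_{\epsilon(j),j}$. For a $\lambda$-word,
$$k^W(x,\epsilon x)=e^{-\lambda(1-o(W,\epsilon))},\tag{5}$$
so the overlap is the recognition rate of $k^W$. Note that $o(A^{\epsilon'},\epsilon)=N(\epsilon,\epsilon')/m$, where $N(\epsilon,\epsilon')=\#\{j:\epsilon(j)=\epsilon'(j)\}$. In the next three lemmas, $2\le l<m$.

**Lemma 1.** *For $W\in\mathcal B_{l,m}$ we have $o(W,\pi_p)\le o(P,\pi_p)=\rho^*+\frac{(p-1)(l-p)}{lm}$.*

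*Proof.* Row $p$ of $W$ is supported on $p\le j\le p+r$, so
$$o(W,\pi_p)=\sum_{i<p}W_{ii}+\frac1l+\sum_{i>p}W_{i,i+r}.$$
The variable $B_I-I$ lies in $[0,r]$ and has mean $rI/l$. Hence
$$mW_{ii}=\Pr(B_{i-1}=i-1)\le\frac{l-i+1}l,\qquad mW_{i,i+r}=\Pr(B_i=i+r)\le\frac il .$$
By Equation 1, both are equalities for $P$. Finally,
$$\sum_{i<p}(l-i+1)+\sum_{i>p}i=\frac{(l-1)(l+2)}2+(p-1)(l-p).\qquad\square$$

**Lemma 2.** *For every dilatation $\epsilon$ there is $W_\epsilon\in\mathcal B_{l,m}$ with $o(W_\epsilon,\epsilon)\ge\rho^*$.*

*Proof.* A dilatation is determined by its repeat counts $n_i=\#\epsilon^{-1}(i)-1$, which can be any nonnegative integers with sum $r$. We build dilatations $\epsilon_\theta$ for $0\le\theta<1$. Say that index $i$ is *full* at time $\theta$ if $\int_0^\theta n_i(\epsilon_s)\,ds=r/l$.

Suppose that $f<l$ indices are full. Split $[l]$ into $l-f$ intervals, each containing exactly one index that is not full. Obtain $\epsilon_\theta$ from $\epsilon$ by moving all repeats in each interval onto that index. Keep this dilatation until another index becomes full.

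Full indices receive nothing more, and the total received by time $\theta$ is $r\theta$. So $f\le\lfloor l\theta\rfloor$, and after at most $l$ phases the process ends at $\theta=1$ with every index full. Each row of $W_\epsilon=\int_0^1A^{\epsilon_\theta}d\theta$ therefore sums to $(1+r/l)/m=1/l$, and $W_\epsilon$ is balanced.

If $f=0$, then $\epsilon_\theta=\epsilon$ and $N(\epsilon,\epsilon_\theta)=m\ge l+1$. In general, each interval has the same preimage under $\epsilon$ and $\epsilon_\theta$, and the two maps agree at its first and last positions. If $f\ge1$, these two positions differ for at least one interval, so $N(\epsilon,\epsilon_\theta)\ge l-f+1$. Integrating over $\theta$ gives
$$o(W_\epsilon,\epsilon)\ge\frac1{lm}\Big(m+\sum_{f=1}^{l-1}(l-f+1)\Big)=\rho^*.\qquad\square$$

**Lemma 3.** *For every dilatation $\epsilon$ we have $o(U,\epsilon)\ge\max\big(\frac1l,\frac1{r+1}\big)$.*

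*Proof.* Counting dilatations gives $mU_{ij}=\binom{j-1}{i-1}\binom{m-j}{l-i}\big/\binom{m-1}{l-1}$. Take either $n=l$ and $f(j)=\epsilon(j)$, or $n=r+1$ and $f(j)=j-\epsilon(j)+1$. In both cases $f:[m]\to[n]$ is nondecreasing. If $T_1<\dots<T_n$ is a uniformly random $n$-subset of $[m]$, then
$$\Pr(T_{f(j)}=j)=\binom{j-1}{f(j)-1}\binom{m-j}{n-f(j)}\Big/\binom mn=n\,U_{\epsilon(j),j}.$$
The nondecreasing map $j\mapsto T_{f(j)}$ from $[m]$ to itself always has a fixed point. Summing over $j$ gives $n\,o(U,\epsilon)\ge1$. $\square$

### 3.3 Developments

**Orthogonal noise.** Let $K$ be p.d. on $E^*$ and equal to the product kernel on equal lengths. Choose a feature map $\phi$ such that
$$\Phi(x,y):=e^{q(x)+q(y)}K(x,y)=\langle\phi(x),\phi(y)\rangle .$$
On equal lengths, $\Phi(x,x')=\exp\big(\frac2l\sum_i\langle x_i,x'_i\rangle\big)$. Call two sequences *orthogonal* if each element of one is orthogonal to each element of the other.

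**Lemma 4.** *If $x,u^1,u^2,\ldots\in E^l$ are pairwise orthogonal and $q(u^s)$ does not depend on $s$, then $\frac1n\sum_{s\le n}\phi(x+u^s)\to\phi(x)$ in norm.*

*Proof.* By the formula for equal lengths, the vectors $\phi(x+u^s)-\phi(x)$ are pairwise orthogonal and have the same norm. $\square$

**The feature map of the pause kernel.** Let $k$ be Gaussian on a real Hilbert space $H$. Write $\bar x$ for the average of the $x_i$, and put $\delta_I(x)=x_I-x_{I+1}$. For balanced $W$, expanding the squares gives
$$k^W=g\,e^{2C_W},\qquad g(x,y)=e^{-q(x)-q(y)+2\langle\bar x,\bar y\rangle},\tag{6}$$
where $g$ is p.d. and
$$C_W(x,y)=\sum_{i,j}\Big(W_{ij}-\frac1{lm}\Big)\langle x_i,y_j\rangle=\sum_{I<l,\,J<m}\Big(\widehat W_{IJ}-\frac{IJ}{lm}\Big)\langle\delta_I(x),\delta_J(y)\rangle.\tag{7}$$
The last equality is summation by parts, the row and column sums of $W_{ij}-\frac1{lm}$ being zero.

Let $c_l=3/(8l^3)$. Define $\Lambda(x,y)=c_l$ if both sequences have length $l$, and $\Lambda(x,y)=0$ if their lengths differ. Put $R_W=e^{2C_W}-1$.

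**Lemma 5.** *The kernels $C_P$ and $(1-\Lambda)R_P$ are p.d. on $H^*$.*

*Proof.* For $x\in H^l$ define
$$F_x=\frac1l\sum_{I<l}\delta_I(x)\,\mathbf 1_{[I]\times[l-I]}\ \in\ \ell^2(\{1,2,\dots\}^2;H).$$
Equations 4 and 7 give $C_P(x,y)=\langle F_x,F_y\rangle$, which proves the first claim. By the triangle and Cauchy–Schwarz inequalities,
$$\|F_x\|^2\le\Big(\sum_{I<l}\frac{I(l-I)}{l^2}\Big)\sum_{I<l}\|\delta_I(x)\|^2\le\frac l6\sum_{I<l}\|\delta_I(x)\|^2 .$$

Consider the operator
$$\nabla F(s,t)=F(s,t)-F(s+1,t)-F(s,t+1)+F(s+1,t+1).$$
It has norm at most 4, and it sends $\mathbf 1_{[I]\times[l-I]}$ to the indicator of the point $(I,l-I)$. These points are distinct for distinct pairs $(l,I)$. So, for any $z^l\in H^l$ of which finitely many are nonzero,
$$\Big\|\sum_lF_{z^l}\Big\|^2\ge\frac1{16}\sum_l\frac1{l^2}\sum_{I<l}\|\delta_I(z^l)\|^2\ge\sum_lc_l\|F_{z^l}\|^2 .$$

Given sequences $x^n$ and real coefficients $\alpha_n$, let $z^l$ be the sum of the terms $\alpha_nx^n$ of length $l$. As $F$ is linear on each $H^l$, the last inequality says that $(1-\Lambda)C_P$ is p.d. Multiplying it by the p.d. kernel $\sum_{n\ge1}2^nC_P^{\,n-1}/n!$ gives $(1-\Lambda)R_P$. $\square$

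### 3.4 Conclusion of the demonstration of Theorem 1

**Property 1.** Let $D_{ij}=\|x_i-y_j\|^2$, and fix $a\in\mathbb R_+^l$ and $b\in\mathbb R_+^m$, with averages $\bar a$ and $\bar b$. Choose orthonormal vectors $e_1,e_1',e_2,e_2',\dots$ orthogonal to all elements of $x$ and $y$. Put $u^s_i=\sqrt{a_i}\,e_s$ and $w^t_j=\sqrt{b_j}\,e'_t$.

The squared distances between the elements of $x+u^s$ and $y+w^t$ are $D_{ij}+a_i+b_j$. By Lemma 4, the average of $K(x+u^s,y+w^t)$ over $s,t\le n$ tends to $e^{-\bar a-\bar b}K(x,y)$. The bounds of Definition 1 pass to this limit, which gives
$$\min_\epsilon\Gamma(\epsilon,a,b)\le-\log K(x,y)\le\max_\epsilon\Gamma(\epsilon,a,b),\tag{8}$$
where
$$\Gamma(\epsilon,a,b)=\langle A^\epsilon,D\rangle+\sum_ia_i\Big(\sum_jA^\epsilon_{ij}-\frac1l\Big)+\sum_jb_j\Big(\sum_iA^\epsilon_{ij}-\frac1m\Big).$$
Adding a constant to all $a_i$, or to all $b_j$, leaves $\Gamma$ unchanged. So Equation 8 holds for all real $a,b$.

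Optimizing $\langle W,D\rangle$ over $\mathcal B_{l,m}$ is a feasible, bounded linear program in the law of $\epsilon$. Linear programming duality gives
$$\sup_{a,b}\min_\epsilon\Gamma=\min_{W\in\mathcal B_{l,m}}\langle W,D\rangle=-\log\kappa^+,\qquad \inf_{a,b}\max_\epsilon\Gamma=\max_{W\in\mathcal B_{l,m}}\langle W,D\rangle=-\log\kappa^- .$$
With Equation 8, this proves the property.

**Property 2.** Each $k^W$ is a weighted geometric mean of scores, so Equation 2 defines a one-sided mean. The choice $\mathcal W_{l,m}=\{P\}$ gives $k^P$.

Suppose first that $k$ is Gaussian on $H$. For $l<m$ and $W\in\mathcal B_{l,m}$, use the features
$$x\mapsto\big(\sqrt{W_{ij}}\,(x_i-\bar x)\big)_{i,j}\ \text{ on }H^l,\qquad y\mapsto\big(\sqrt{W_{ij}}\,(y_j-\bar y)\big)_{i,j}\ \text{ on }H^m,$$
and zero on all other lengths. Their Gram kernel $C$ equals $C_W$ across the two lengths, and $C_P$ within each of them. Let $Q_W^{l,m}=e^{2C}-1$, which is p.d. Changing the sign of its blocks across the two lengths gives another p.d. kernel, $\widetilde Q_W^{l,m}$.

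Let $R^{(l)}$ be the p.d. kernel equal to $R_P$ on $H^l\times H^l$ and zero elsewhere. Put $\gamma_l=2\sum_{n\ne l}\eta_{\max(l,n)}$. We claim that
$$\frac Kg=1+(1-\Lambda)R_P+\sum_{l<m}\eta_m\Big(\widetilde Q_P^{l,m}+\frac1{|\mathcal W_{l,m}|}\sum_{W\in\mathcal W_{l,m}}Q_W^{l,m}\Big)+\sum_l(c_l-\gamma_l)R^{(l)}.\tag{9}$$
On equal lengths the right side is $1+R_P$. On lengths $l<m$ it is $1+(1-\eta_m)R_P$ plus $\eta_m$ times the average of the $R_W$. Both agree with Equations 2 and 6. Moreover,
$$\gamma_l\le\frac14\Big(\frac{l-1}{l^4}+\frac1{3l^3}\Big)\le\frac1{3l^3}<c_l .$$
By Lemma 5, every term of Equation 9 is therefore p.d. Since $g$ is p.d., so is $K$.

Now let $k$ be any infinitely divisible kernel. For each $n$ write $k^{1/n}(u,v)=\frac2n\langle\chi(u),\chi(v)\rangle$, with $\chi$ taking values in a Hilbert space. Then
$$k_n(u,v):=e^{n(k^{1/n}(u,v)-1)}=h(u)h(v)\,e^{-\|\chi(u)-\chi(v)\|^2},\qquad h=e^{\|\chi\|^2-n/2}.$$
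All weights in Equation 2 are balanced. So the kernel built from $k_n$ is the one built from this Gaussian kernel, multiplied by $\prod_ih(x_i)^{1/l}\prod_jh(y_j)^{1/m}$, and it is p.d. Finally, $k_n\to k$ pointwise, including where $k=0$, and Equation 2 is continuous in the values of $k$.

**Property 3.** For a prescribed pair, let $\mathcal W_{l,m}$ consist of one maximizer in Definition 2. For all pairs at once, let it be the set of vertices. Some vertex is always a maximizer, because $k^W$ is a weighted geometric mean of the scores of the vertices. $\square$

### 3.5 Conclusion of the demonstration of Theorem 2

**Properties 1 and 2.** Theorem 1, Equation 5 and Lemma 1 give Property 2. The case $p=1$ gives $\rho_K\le\rho^*$. For the lower bound, take $\mathcal W_{l,m}$ in Equation 2 to be the set of matrices $W_\epsilon$ from Lemma 2. It has at most $\binom{m-1}{l-1}$ elements, so
$$K(x,\epsilon x)\ge\eta_m\binom{m-1}{l-1}^{-1}e^{-\lambda(1-\rho^*)}.$$

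**Property 3.** The lower bound is Lemma 3. The kernel $k^*$ is infinitely divisible because $(k^*)^{1/n}=(k^{1/n})^U$ is p.d. by [5].

For the upper bound we use Schoenberg's theorem [10]: a strictly positive, infinitely divisible kernel with unit diagonal has the form $e^{-\|\psi(x)-\psi(y)\|^2}$, for some map $\psi$ into a real Hilbert space.

By Definition 1, the zero sequences of all lengths have the same image, which we take as the origin. On $E^m$ we have $\|\psi(y)-\psi(y')\|^2=q(y-y')$. Thus $\psi$ preserves the inner product associated with $q$, and is linear on $E^m$. It follows that $\log\Phi(x,y)=2\langle\psi(x),\psi(y)\rangle$ is linear in $y$.

Fix a $\lambda$-word $x$. For a real $l\times m$ matrix $M$, set $y^M_j=\sum_iM_{ij}x_i$. By linearity, there is a matrix $W$ with $\log\Phi(x,y^M)=\lambda\langle W,M\rangle$ for all $M$. Theorem 1 gives
$$\langle W,M\rangle\le\max_{W'\in\mathcal B_{l,m}}\langle W',M\rangle\qquad\text{for all }M,$$
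so $W\in\mathcal B_{l,m}$ by separation. Taking $M=mA^\epsilon$ shows that the rate at $(x,\epsilon)$ is $o(W,\epsilon)$.

Consider the $r+1$ dilatations that repeat only the first and last elements. In rows $2,\dots,l-1$ they use disjoint sets of cells, so one of them collects mass at most $1/(r+1)$ there. The two remaining rows contribute at most $2/l$.

**Property 4.** Let $m=2l$ and $\rho=\rho_K(l,2l,\lambda)$, which we may assume finite.

*Reduction to an invariant kernel.* The product property implies that $|K|\le1$ and that the feature map of $K$ is continuous on each length. Let the orthogonal group $O(d)$ act on the first $d$ coordinates, and let $K_d(x,y)$ be the Haar average of $K(Ox,Oy)$. The sequence $(K_d)$ has a cluster point in the compact space $[-1,1]^{E^*\times E^*}$.

This cluster point is p.d., has the product property, and is invariant under every $O(d)$. It is still at least $e^{-\lambda(1-\rho)}$ at each pair $(x,\epsilon x)$ with $x$ a $\lambda$-word. We replace $K$ by it.

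*A scaling identity.* We claim that
$$\Phi(x,y)=\Phi(sx,y/s)\qquad\text{for all }s>0.\tag{10}$$
First, if $u$ is orthogonal to $x$ and $y$, then $\Phi(x+u,y)=\Phi(x,y)$. Indeed, by invariance we can replace $u$ by any of infinitely many pairwise orthogonal isometric copies, and then apply Lemma 4. The same holds in the second argument.

Let $V$ be the span of the elements of $x$ and $y$, and let $J$ be a linear isometry from $V$ into $V^\perp$. For $s\le1$, the map $G=s\,\mathrm{Id}+\sqrt{1-s^2}\,J$ is an isometry on $V$, and it extends to an element of some $O(d)$. The elements of $Gy/s-y$ are orthogonal to $V$, and those of $x-sGx$ are orthogonal to $GV$. Hence
$$\Phi(x,y)=\Phi(x,Gy/s)=\Phi(sGx,Gy/s)=\Phi(sx,y/s).$$
For $s>1$, apply this to the pair $(sx,y/s)$ with the factor $1/s$.

Now let $x$ be a $\lambda$-word, and let $\epsilon,\epsilon'$ be independent random dilatations with the same law. Equation 10 with $s^2=\sigma$ and the Cauchy–Schwarz inequality give
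$$e^{\lambda\rho}\le\mathbb E\,\Phi(x,\epsilon x)=\big\langle\phi(sx),\mathbb E\,\phi(\epsilon x/s)\big\rangle\le e^{\lambda\sigma/2}\Big(\mathbb E\,e^{\lambda N(\epsilon,\epsilon')/(m\sigma)}\Big)^{1/2}.\tag{11}$$

*Choice of the law.* Take independent fair bits $\beta_1,\dots,\beta_{l-1}$, and give $\epsilon$ the successive increments
$$\beta_1,\dots,\beta_{l-1},\ 0,\ 1-\beta_{l-1},\dots,1-\beta_1 .$$
These sum to $l-1$, as required. The difference $\epsilon-\epsilon'$ runs through $S_0,\dots,S_{l-1},S_{l-1},\dots,S_0$. Here $S$ is a random walk started at 0, with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. Thus $N(\epsilon,\epsilon')=2Z$, where $Z=\#\{0\le n<l:S_n=0\}$.

Extend the walk by one step. The process $Y_n=|S_n|-\frac12\#\{0\le i<n:S_i=0\}$ is a martingale, and $Z=2|S_l|-2Y_l$. Hence $\mathbb EZ=2\,\mathbb E|S_l|\le\sqrt{2l}$.

Given the first $n-1$ steps, both $Y_n$ and $\mathbb E[\,|S_l|\mid S_n]$ are 1-Lipschitz functions of $S_n$. So each increment of the Doob martingale of $Z$ lies conditionally in an interval of length 8. Hoeffding's lemma [11] states that a centered variable $X$ in an interval of length $c$ satisfies $\mathbb Ee^{tX}\le e^{t^2c^2/8}$. Applying it $l$ times gives
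$$\log\mathbb Ee^{tZ}\le t\sqrt{2l}+8t^2l\qquad(t>0).$$
With $t=\lambda/(l\sigma)$, Equation 11 becomes
$$\rho\le\frac\sigma2+\frac1{\sigma\sqrt{2l}}+\frac{4\lambda}{l\sigma^2}.$$
The choice $\sigma=l^{-1/4}+2(\lambda/l)^{1/3}$ yields the stated bound. $\square$

## 4 Comparisons

All comparisons in this section are proved rather than measured, and concern the Gaussian case. Figure 1 collects the rates for $m=2l$, where $\rho^*=\frac14+\frac5{4l}-\frac1{2l^2}$. The upper bound for $k^*$ holds because, by the proof of Lemma 3, each diagonal $j-i\in\{0,\dots,r\}$ of $U$ has mass $1/(r+1)$. Hence $o(U,\pi_l)\le\frac1l+\frac1{r+1}$.

| Kernel | Worst pause | Worst dilatation |
|---|---|---|
| One-sided mean kernel $k^*$ | between $1/l$ and $2/l$ | between $1/l$ and $2/l$ |
| Pause kernel $k^P$ | $\rho^*$ | at most $3/l$ |
| Kernel of Theorem 2, as $\lambda\to\infty$ | $\rho^*$ | $\rho^*$ |
| Any p.d. one-sided mean | at most $\rho^*$ | at most $\rho^*$ |

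*Fig. 1: Recognition rates for $m=2l$.*

**The price of a constant rate.** By Property 4 of Theorem 2, a worst-case rate bounded away from zero as $l\to\infty$ requires $\lambda=\Omega(l)$. Property 2 then forces $K(x,\pi_1x)\le e^{-\Omega(l)}$ for every p.d. one-sided mean. This is the diagonal dominance that [5] set out to avoid.

Similarly, suppose that a p.d. one-sided mean satisfies $K\ge c\,\kappa^+$ at all pairs of lengths $(l,2l)$. Lemma 2 and Property 4, with $\lambda=l/4096$, give $\log(1/c)\ge\lambda\big(\frac18-2l^{-1/4}\big)$. The loss in the last assertion of Theorem 1 must therefore be at least exponential in $l$.

**Adjacent lengths.** For $m=l+1$ all dilatations are pauses, and balance forces the uniform law. So every p.d. one-sided mean on $E^*$ equals $k^*$ at these lengths. In particular, the geometric mean is the only power mean of the scores that is p.d. on $E^*$.

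**Monotone signals.** Let $L_{ij}$ be the length of $[\frac{i-1}l,\frac il]\cap[\frac{j-1}m,\frac jm]$. This is the average matrix of the dilatations $j\mapsto\lceil l(j-u)/m\rceil$ over $u\in(0,1)$, and it is balanced. The kernel $k^L$ is classical uniform scaling. It is p.d., being the Gaussian kernel between step functions in $L^2[0,1]$.

For balanced $W$, the marginals give $\widehat W_{IJ}\le\min(I/l,J/m)=\widehat L_{IJ}$. The concave function $B\mapsto\min(B,J)$ lies above its chord on $[I,I+r]$, so Equation 3 gives $\widehat W_{IJ}\ge\widehat P_{IJ}$. For nondecreasing real sequences, the products $\delta_I(x)\delta_J(y)$ in Equation 7 are nonnegative. By Theorem 1, every p.d. one-sided mean on $E^*$ satisfies
$$k^P(x,y)\le K(x,y)\le k^L(x,y)$$
on such sequences. Both ends are themselves p.d. one-sided means, so neither bound can be improved.

## 5 Conclusion

A one-sided mean that is p.d. for the Gaussian kernel in every dimension cannot score above the best balanced alignment, and this limit is attained up to a factor depending only on the lengths. On equidistant symbols the optimal worst-case recognition rate is $\rho^*$, approached as the bandwidth shrinks. The kernel of [5] is within a factor 3 of the best infinitely divisible mean in the worst case. On pauses that double the length, the pause kernel improves its worst rate by a factor of order $l$.

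The upper bounds say nothing about kernels that are p.d. in one fixed dimension only. The kernel that approaches $\rho^*$ on all dilatations is defined by an exponentially large sum, and we give no fast algorithm for it. We also do not know whether the factor $8m^4$ at a prescribed pair can always be removed, as it can for pauses of $\lambda$-words and for nondecreasing signals.
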